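# Mimicking Minors Require Unbounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every network with $q$ terminals has a mimicking network whose size depends only on $q$. Arikati, Chaudhuri, and Zaroliagis showed that for an outerplanar network it can be chosen to be a minor. It is shown here that this fails for networks of bounded tree-width. For every $n$ there is a directed unit-capacity network, consisting of six terminals and a path of $n$ other vertices, that is mimicked by no minor with fewer vertices. Minors retain the terminals, but their capacities and edge directions are arbitrary. With nine terminals, a minor that preserves the terminal min-cuts within a factor $1+\varepsilon$ may need $2^{\Omega(1/\varepsilon)}$ vertices. The obstruction is not confined to minors. For all large $q$ and every $N$, there is a $q$-terminal network of tree-width at most $q+1$ whose mimicking networks with at most $N$ vertices all have tree-width $2^{2^{\Omega(q)}}$. Each result also holds for undirected networks, with two more terminals.

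## 1. INTRODUCTION

A flow algorithm can often save work by replacing a part of its input with a small equivalent network. Suppose that a network $G$ communicates with the outside through a set $Q$ of $q$ terminals. A *mimicking network* for $G$ has the same terminals and the same min-cut value for every partition of $Q$ into a source side and a sink side. Hagerup et al. [4] proved that $2^{2^q}$ vertices always suffice. Their construction merges vertices that may be far apart, so it can destroy the structure that made $G$ easy to handle.

Arikati, Chaudhuri, and Zaroliagis [1] met this difficulty in their work on all-pairs min-cut. They had to replace the outerplanar pieces of a planar network without losing planarity. To this end they proved that an outerplanar network has a mimicking network with at most $q^22^{q+2}$ vertices that is a *minor* of it [1, Theorem 4.1]. In this paper we ask how far that theorem extends. Does every network, or at least every network of bounded tree-width, have a mimicking minor of size bounded in terms of $q$?

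Several later results point towards a positive answer. Chaudhuri et al. [2] obtained mimicking networks of size $O(q)$ for bounded tree-width, without the minor requirement. Krauthgamer and Rika [12, 13] obtained mimicking minors of size $O(q2^{2q})$ for undirected planar networks. For the same networks, Chen and Tan [3] obtained planar $(1+\varepsilon)$-approximations of size $q\cdot\mathrm{poly}(\varepsilon^{-1}\log q)$. If distances are to be preserved instead of cuts, every undirected graph has a suitable minor of size $O(q^4)$ [11].

Earlier lower bounds on size are functions of $q$. They are $2^{\Omega(q)}$ for arbitrary mimicking networks [7, 8, 12], and doubly exponential for those obtained by merging vertices [7]. Two other results are closer to ours. Krauthgamer and Mosenzon [10] proved that no bound in terms of $q$ exists if all *multicommodity* flows must be preserved, which is a stronger requirement. Ju and Czech [6] recently refuted a conjecture on tree models for holographic entropies (see [5]). In our terms, they found an undirected network such that every undirected mimicking network has a cycle of nonterminals. Our examples have no such cycle themselves, and the issue is what it costs to compress them.

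We first answer the question above in the negative (Section 4). There are arbitrarily large six-terminal networks that have no smaller mimicking minor at all. Their tree-width is at most 7, and deleting five vertices makes them outerplanar. We then show that approximation is expensive (Section 5). For nine terminals and relative error $\varepsilon$, a minor may need $2^{\Omega(1/\varepsilon)}$ vertices, although an exact mimicking network of constant size exists.

One might give up minors and ask only that the tree-width not grow too much. Our main result rules this out (Section 6). There are $q$-terminal networks whose nonterminals form a tree, and for which any prescribed bound on the size of a mimicking network forces tree-width $2^{\Omega(2^{q/2}/\sqrt q)}$. It also forces a clique minor of that order. Thus the trivial bound of $2^{2^q}$ on the tree-width of the networks of [4] is optimal up to a constant factor in the top exponent, among all constructions whose size is a function of $q$.

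The examples are obtained by unrolling a small cyclic pattern into a path or a tree. Reachability among the terminals forces every mimicking network to follow the same pattern, and the flow values force it to go around the pattern many times (Section 3). Section 6 also uses two familiar ingredients: vertices indexed by sets of terminals, as in [7, 8, 12], and the shift rule of the de Bruijn graph.

## 2. PRELIMINARIES

### 2.1. *Cuts and Residual Networks*

A *network* $G$ is a finite directed graph with nonnegative real capacities and a set $Q$ of terminals. Edges of capacity zero are regarded as absent. We say that $u$ *reaches* $v$ if there is a directed path, possibly of length zero, from $u$ to $v$. A network is *undirected* if every edge has a reverse edge of equal capacity.

The capacity of a vertex set is the total capacity of the edges leaving it. For $R\subseteq Q$, let $f_G(R)$ be the least capacity of a set $S$ with $S\cap Q=R$. For disjoint $X,Y\subseteq Q$, the maximum flow from $X$ to $Y$ has value
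$$\lambda_G(X,Y)=\min\{f_G(R):X\subseteq R\subseteq Q\setminus Y\}.$$
In particular, $f_G$ determines which terminals reach which.

A *flow* obeys the capacities and is conserved at the nonterminals. Its *external flow* $\xi$ lists the net outflows of the terminals. A vector $\xi$ is the external flow of some flow if and only if $\xi(Q)=0$ and $\xi(R)\le f_G(R)$ for all $R\subseteq Q$ [4]. If $g$ is such a flow, then the residual network $G(g)$ satisfies
$$f_{G(g)}(R)=f_G(R)-\xi(R),\tag{1}$$
since the net flow out of every $S$ with $S\cap Q=R$ is $\xi(R)$.

### 2.2. *Mimicking Networks and Minors*

Let $H$ have the same terminals as $G$. We say that $H$

- *mimics* $G$ if $f_H=f_G$;
- *$\varepsilon$-mimics* $G$ if $f_G\le f_H\le(1+\varepsilon)f_G$;
- is *$\delta$-close* to $G$ if $|f_H(R)-f_G(R)|\le\delta$ for all $R$.

Tree-width and graph minors refer to the underlying simple undirected graph. The *interior* of a network is this graph with the terminals deleted. If the interior is a forest, the tree-width is at most $|Q|+1$.

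A network $H$ is a *minor* of $G$ if its underlying graph arises from that of $G$ by deleting edges, deleting nonterminals, and contracting edges. Two terminals are never merged, and a vertex merged with a terminal becomes that terminal. The directions and capacities in $H$ are unrestricted. We need only one consequence of this definition.

*Fact 2.1.* If the interior of $G$ is a forest, then so is the interior of every minor of $G$.

Indeed, the nonterminals of the minor correspond to disjoint connected sets of nonterminals of $G$.

### 2.3. *Undirected Networks*

Our examples are directed. The next lemma transfers the bounds to undirected examples, even when the mimicking network is allowed to be directed.

**LEMMA 2.1.** *Let $G$ have terminal set $Q$ and total capacity $C$. There is an undirected network $\hat G$ with terminals $Q\cup\{s,t\}$ and the same interior as $G$, with the following property. If $\varepsilon\ge0$ and $\hat H$ $\varepsilon$-mimics $\hat G$, then some network $H$ is $4\varepsilon C$-close to $G$ and has its underlying graph contained in that of $\hat H-\{s,t\}$.*

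*Proof.* Make the incoming and outgoing capacities of each nonterminal equal by adding an edge from $s$ or an edge to $t$. The resulting network $G^+$ has total capacity at most $3C$. Obtain $\hat G$ by adding the reverse of every edge. Saturating these reverse edges gives a flow in $\hat G$ whose residual network is $G^+$ with doubled capacities.

Since $f_{\hat H}\ge f_{\hat G}$, some flow in $\hat H$ has the same external flow. Let $K$ be its residual network with halved capacities, and put $\eta=2\varepsilon C$. By (1), $f_{G^+}\le f_K\le f_{G^+}+\eta$. In $G^+$ no edge enters $s$ or leaves $t$. Hence, for $R\subseteq Q$,
$$f_G(R)\le\lambda_K(R,Q\setminus R)\le f_G(R)+\eta,\qquad \lambda_K(R,s)\le\eta,\qquad\lambda_K(t,Q\setminus R)\le\eta .$$
Decompose a maximum flow from $R$ to $Q\setminus R$ in $K$ into paths. The paths through $s$ carry at most $\eta$, and so do those through $t$. Thus $H=K-\{s,t\}$ is $2\eta$-close to $G$. ∎

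## 3. PATTERNS AND CHAINS

In this section we extract walks in an unknown network from its terminal cut values. We first classify the vertices by reachability. We then fix a bottleneck for each terminal and join flow paths that share a bottleneck edge.

A *pattern* is a simple bipartite graph $\Gamma$ without 4-cycles. The nodes on its two sides are called *source classes* and *sink classes*. Each class owns one or more terminals, and no terminal has two owners. The owned terminals are called *principal*. They form a set $A^+$ of *sources* and a set $A^-$ of *sinks*. A network *respects* $\Gamma$ if, for distinct principal terminals $a$ and $a'$, the terminal $a$ reaches $a'$ only when $a$ is a source, $a'$ is a sink, and their classes are adjacent. Throughout this section, $H$ respects $\Gamma$.

### 3.1. *Classes of Vertices*

A vertex $v$ is *active* if it is reached by a source and reaches a sink. If all sources that reach an active vertex $v$ belong to one class, this is the *class of $v$*. Otherwise, since $\Gamma$ has no 4-cycle, all sinks that $v$ reaches belong to one class, and that is the class of $v$.

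**LEMMA 3.1.** (i) *On a directed walk from a source of class $c$ to a sink of class $d$, every vertex has class $c$ or $d$, and those of class $c$ come first.*

(ii) *A vertex on such a walk has class $c$ if it reaches sinks of two classes. It has class $d$ if it is reached by sources of two classes.*

*Proof.* A vertex of the walk has class $d$ if it is reached by sources of two classes, and class $c$ otherwise. The former property passes to all later vertices. A vertex with this property cannot reach sinks of two classes, since that would give a 4-cycle in $\Gamma$. ∎

### 3.2. *Ports*

For a source $a$, let $D_a$ be the set of vertices that it reaches, and let $w_a=\lambda_H(a,A^-)$. The least capacity of a set $Z$ with $a\in Z\subseteq D_a\setminus A^-$ is $w_a$. By submodularity, the sets attaining this minimum are closed under union. Let $Z_a$ be the largest one.

A *port* of $a$ is a pair $p=(a,e)$, where $e$ is an edge leaving $Z_a$. Its capacity $\mathrm{cap}(p)$ is that of $e$, its class is that of $a$, and its *pivot* is the head of $e$. For a sink $a$, put $w_a=\lambda_H(A^+,a)$ and define ports in the same way with all directions reversed. The pivot of a sink port is thus the tail of its edge. In both cases the ports of $a$ have total capacity $w_a$.

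A source port $(a,e)$ and a sink port $(a',e')$ are *linked* if some simple directed path from $a$ to $a'$ contains both $e$ and $e'$. When one of the sets $X,Y$ consists of sources and the other of sinks, we write $\lambda[X,Y]$ for the maximum flow value from the sources to the sinks.

**LEMMA 3.2.** *For such $X$ and $Y$ there are weights $\tau(p,p')\ge0$, indexed by the ports $p$ of $X$ and $p'$ of $Y$, that are positive only on linked pairs and satisfy*
$$\sum_{p,p'}\tau(p,p')=\lambda[X,Y],\qquad\sum_{p'}\tau(p,p')\le\mathrm{cap}(p),\qquad\sum_p\tau(p,p')\le\mathrm{cap}(p').$$

*Proof.* Decompose a maximum flow into simple paths. Each path contains the edge of a port of its first vertex and the edge of a port of its last vertex. Assign its flow to one such pair of ports. ∎

### 3.3. *Chains*

A *chain* is a sequence of ports $p_0,\dots,p_{n+1}$, with $n\ge1$, in which consecutive ports are linked and the classes $c_0,\dots,c_{n+1}$ satisfy $c_{i-1}\ne c_{i+1}$ for $1\le i\le n$. The ports $p_1,\dots,p_n$ are its *inner* ports, and $(c_1,\dots,c_n)$ is its *trace*.

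**LEMMA 3.3.** *The pivot of an inner port has the class of that port and is not a principal terminal. For two consecutive inner ports, there is a directed path from the source pivot to the sink pivot that contains no principal terminal.*

*Proof.* Let $p_i$ be an inner port of a source $a$, with pivot $v$. Then $v$ reaches sinks of the two classes $c_{i-1}$ and $c_{i+1}$, so it has class $c_i$ by Lemma 3.1(ii). It is not a sink, since a sink reaches no other sink. It is not a source, since $v\ne a$ and $a$ reaches no other source. Sink ports are treated in the same way.

A path linking two consecutive inner ports contains both pivots. By Lemma 3.1(i), the source pivot comes first. Since $H$ respects $\Gamma$, the only principal terminals on the path are its ends, and neither end is one of the two pivots. ∎

**LEMMA 3.4.** *Suppose that all terminals are principal and that the interior of $H$ is a forest with $N$ vertices. Then every chain has at most $N$ inner ports, and there are at most $N^2$ different traces.*

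*Proof.* In the forest induced by the active nonterminals, contract every edge whose ends have the same class. The result is a forest with at most $N$ nodes, each of which has a class. Given a chain, let $K_i$ be the node containing the pivot of $p_i$, for $1\le i\le n$. By Lemmas 3.3 and 3.1(i), $K_i$ has class $c_i$, and $K_1,\dots,K_n$ is a walk. It never returns along the edge just used, because $c_{i-1}\ne c_{i+1}$. In a forest such a walk is a simple path and is determined by its two ends. ∎

## 4. EXACT MIMICKING MINORS

The first example unrolls a hexagon. Its bottleneck capacities exceed its flow values by at most one unit in total, and this forces a long chain.

Take terminals $a_0,\dots,a_5$, with indices read modulo 6. Each forms its own class. Those of odd index are sources, and the pattern is the 6-cycle in the natural order. The network $P_n$ has nonterminals $v_1,\dots,v_n$. Put $v_0=a_0$ and $v_{n+1}=a_{n+1}$. The edges all have capacity 1 and are as follows:

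- for $1\le i\le n$, the edge $a_i\to v_i$ if $i$ is odd, and $v_i\to a_i$ if $i$ is even;
- for $0\le i\le n$, an edge between $v_i$ and $v_{i+1}$, directed from the odd index to the even one.

**THEOREM 4.1.** *For every $n\ge1$, every mimicking network of $P_n$ whose interior is a forest has at least $n$ nonterminals. In particular, no minor of $P_n$ with fewer vertices mimics it. The same holds for an undirected unit-capacity network with eight terminals whose interior is a path on $n$ vertices.*

*Proof.* The network $P_n$ respects the pattern, and hence so does any mimicking network $H$. Exactly $n+2$ edges of $P_n$ are incident with terminals, and each is incident with only one. The edge between $v_i$ and $v_{i+1}$ extends to a directed path between $a_i$ and $a_{i+1}$. These paths are edge-disjoint when $i$ ranges over one residue class modulo 6. Therefore, in $P_n$ and in $H$,
$$\sum_{i=0}^5w_{a_i}\le n+2,\qquad\sum_{i=0}^5\lambda[a_i,a_{i+1}]\ge n+1 .$$

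Apply Lemma 3.2 in $H$ to each pair $(a_i,a_{i+1})$. Regard each positive weight as an arc from a port of $a_i$ to a port of $a_{i+1}$. We claim that this digraph on the ports has a walk with $n+1$ arcs.

The claim is clear if the digraph has a directed cycle. Otherwise, let $\mathrm{in}(p)$ and $\mathrm{out}(p)$ be the weights entering and leaving $p$. The weights form an acyclic flow with total supply
$$\sum_p\max\{0,\mathrm{out}(p)-\mathrm{in}(p)\}\le\sum_p\bigl(\mathrm{cap}(p)-\mathrm{in}(p)\bigr)\le(n+2)-(n+1)=1.$$
They therefore decompose into paths of total weight at most 1. The arc weights sum to at least $n+1$, so one of these paths has at least $n+1$ arcs. This proves the claim.

The walk is a chain with $n$ inner ports, and Lemma 3.4 gives the bound. The statement on minors follows from Fact 2.1. For the undirected case apply Lemma 2.1 with $\varepsilon=0$. Each nonterminal has imbalance 1, so the added edges have unit capacity. ∎

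## 5. APPROXIMATE MIMICKING MINORS

We now let the pattern branch. An error of $\varepsilon$ still forces chains that go around the pattern $\Omega(1/\varepsilon)$ times, and each round offers two choices. A forest must keep the resulting walks apart.

### 5.1. *The Construction*

The pattern $\Theta$ has eight classes, arranged cyclically in six *layers*. The odd layers contain the source classes. Each terminal $a$ has a *share* $\mu_a$.

| Layer | Classes | Terminals | Share of each |
|---|---|---|---|
| 1 | $1$ | $a_{1,0},\,a_{1,1}$ | $1/2$ |
| 2 | $(2,0),\,(2,1)$ | $a_{2,0},\,a_{2,1}$, respectively | $1/2$ |
| 3 | $(3,0),\,(3,1)$ | $a_{3,0},\,a_{3,1}$, respectively | $1/2$ |
| $i=4,5,6$ | $i$ | $a_i$ | $1$ |

The edges of $\Theta$ form the path $4,5,6,1$ and the two paths $1,(2,b),(3,b),4$ for $b\in\{0,1\}$. Every cycle of $\Theta$ has length 6.

The network $T_L$ has one *block* for each binary word $\sigma$ of length less than $L$. The block has weight $\omega=2^{-|\sigma|}$ and contains a vertex $v^\sigma_c$, called a *hub*, for every class $c$. It contributes the following edges.

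- *Hub edges* form the paths $v^\sigma_4,v^\sigma_5,v^\sigma_6,v^\sigma_1$ and $v^\sigma_1,v^\sigma_{2,b},v^\sigma_{3,b},v^{\sigma b}_4$ for $b\in\{0,1\}$. The edges to $v_4^{\sigma b}$ are omitted if $|\sigma|=L-1$. Each hub edge has capacity $\omega$ and is directed from the source class to the sink class.
- Each terminal $a$ is joined to the hub of its class by a *stem* of capacity $\mu_a\omega$. Stems are directed out of sources and into sinks.

The interior of $T_L$ is a tree with $8(2^L-1)$ vertices, and $T_L$ respects $\Theta$. The block weights sum to $L$, so the total capacity is at most $15L$.

The following ten pairs $(X,Y)$, where $i,b\in\{0,1\}$, are called *steps*:
$$(a_4,a_5),\quad(a_5,a_6),\quad(a_6,\{a_{1,0},a_{1,1}\}),\quad(a_{1,i},a_{2,b}),\quad(a_{2,b},a_{3,b}),\quad(\{a_{3,0},a_{3,1}\},a_4).$$
Each step leads from one layer to the next, and its two sides have equal total share, $\mu(X)=\mu(Y)$. In $T_L$ we have
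$$w_a\le\mu_aL\ \text{ for every terminal }a,\qquad\lambda[X,Y]\ge\mu(X)L-1\ \text{ for every step.}\tag{2}$$
The first bound is the total capacity of the stems of $a$. For the second, saturate the stems of $X$ and route the flow through the hub edges belonging to the step. This is possible in all blocks, except that the last step cannot use the deepest blocks, whose total weight is 1.

### 5.2. *The Lower Bound*

**LEMMA 5.1.** *Let $L\ge42$ and $r=\lfloor(L-2)/40\rfloor$. If $H$ is $\frac1{100}$-close to $T_L$ and its interior is a forest with $N$ vertices, then $N^2\ge2^{r-1}$.*

*Proof.* Put $\delta=1/100$. Whenever a terminal $a$ does not reach a terminal $a'$ in $T_L$, delete from $H$ the edges of a minimum $a$-$a'$ cut. There are at most 72 such pairs, and each cut has capacity at most $\delta$. The remaining network, in which we now work, respects $\Theta$. By (2), it satisfies
$$w_a\le\mu_aL+\delta,\qquad\lambda[X,Y]\ge\mu(X)L-1-73\delta .$$
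Hence, in every step, the total capacity of the ports of $X$ exceeds $\lambda[X,Y]$ by at most $1+75\delta<2$. Also $W:=w_{a_4}\ge\lambda[a_4,a_5]\ge L-2$.

Fix the weights $\tau$ of Lemma 3.2 for each step. Place mass $\mathrm{cap}(p)$ on every port $p$ of $a_4$, and move the mass from layer to layer. In a step, the fraction $\tau(p,p')/\mathrm{cap}(p)$ of the mass at $p$ moves to $p'$, and mass that does not move is lost. At a port of $a_{1,i}$, the mass is first divided into equal halves, and half $b$ takes the step $(a_{1,i},a_{2,b})$.

By induction, the mass at a port never exceeds its capacity. Indeed, a port $p'$ outside layer 2 receives at most $\sum_p\tau(p,p')\le\mathrm{cap}(p')$, from a single step. A port $p'$ in layer 2 receives at most $\mathrm{cap}(p')/2$ from each of two steps. It follows that a step loses mass at most
$$\sum_p\Bigl(\mathrm{cap}(p)-\sum_{p'}\tau(p,p')\Bigr)\le2 .$$
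A round through the six layers thus loses at most 20, and after $r$ rounds at least $W/2$ remains.

For a fixed word $b_1\cdots b_r$, the surviving mass that made these choices in layer 1 is at most $2^{-r}W$. Hence at least $2^{r-1}$ words are followed by a positive amount of mass. Each gives a chain $p_0,\dots,p_{6r}$, since ports two places apart lie in different layers. The trace of this chain determines the word. Lemma 3.4 completes the proof. ∎

**THEOREM 5.1.** *For every sufficiently small $\varepsilon>0$ there is a nine-terminal network, whose interior is a tree with $2^{O(1/\varepsilon)}$ vertices, such that every minor that $\varepsilon$-mimics it has $2^{\Omega(1/\varepsilon)}$ vertices. The bound applies more generally to $\varepsilon$-mimicking networks whose interior is a forest. The same holds for an undirected network with eleven terminals.*

*Proof.* Take $T_L$ with $L=\lfloor1/(6000\varepsilon)\rfloor$. Its total capacity $C$ satisfies $4\varepsilon C\le1/100$. An $\varepsilon$-mimicking network is $\varepsilon C$-close to $T_L$, so Lemma 5.1 and Fact 2.1 apply. In the undirected case use Lemma 2.1 first. ∎

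## 6. THE TREE-WIDTH OF MIMICKING NETWORKS

In this section the mimicking network is arbitrary, apart from a bound on its size. The idea is to attach an exponentially long binary label to every hub of $T_L$. In suitable residual networks, single bits of the labels can be read off from reachability. By (1), a mimicking network must behave in the same way. If its size stays bounded as $L$ grows, the leaves of $T_L$ become negligible, and in the limit every label can be extended by either bit. This produces a dense graph minor.

### 6.1. *The Construction*

Fix $k\ge5$ and put
$$h=\lfloor k/2\rfloor,\qquad M=\binom kh,\qquad m=\lfloor(M-5)/4\rfloor .$$
For $x\in\{0,1\}^M$ and a bit $b$, let $\pi_b(x)=(x_2,\dots,x_M,x_1\oplus b)$. For a source class $c$ and an adjacent sink class $d$, let $\pi_{cd}=\pi_b$ if $c=1$ and $d=(2,b)$, and let $\pi_{cd}$ be the identity otherwise. These maps are bijections and the hubs form a tree. We can therefore label the hubs by words in $\{0,1\}^M$ so that every hub edge from class $c$ to class $d$ leads from a label $x$ to the label $\pi_{cd}(x)$.

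Call $(j,b,j',b')$ *forbidden* for $(c,d)$ if no word $x$ has both $x_j=b$ and $\pi_{cd}(x)_{j'}=b'$.

We obtain $G_L$ from $T_L$ by adding the following terminals, none of them principal:

- a pair $S_a=\{y_a^0,y_a^1\}$ for each of the nine principal terminals $a$;
- two terminals $z$ and $z'$;
- two sets $U$ and $U'$ of $k$ terminals each.

There are now $2k+29$ terminals. The words "source" and "sink" still refer only to principal ones. Let $U_1,\dots,U_M$ be the $h$-element subsets of $U$, and define $U'_1,\dots,U'_M$ likewise.

Consider a stem of capacity $\rho$ from a source $a$ to a hub with label $x$. Subdivide it by a vertex $o$, giving both halves capacity $\rho$. Attach a *gadget* with new vertices $\gamma_0,\gamma_1,\alpha_1,\dots,\alpha_M$ and the following edges, for $1\le i\le M$ and $b\in\{0,1\}$:
$$u\to\alpha_i\ \ (u\in U_i),\qquad\alpha_i\to\gamma_{x_i},\qquad y_a^b\to\gamma_b,\qquad\gamma_b\to o,\qquad\gamma_b\to z,\qquad\alpha_i\to z .$$
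The edges $\alpha_i\to z$ have capacity $(h-1)\rho$, and all others have capacity $\rho$. Do the same at every sink stem, with all directions reversed and with $U',z'$ in place of $U,z$.

The interior of $G_L$ is a tree. Its total capacity is at most $C_kL$, where $C_k$ depends only on $k$. It respects $\Theta$ and still satisfies (2) for the principal terminals. Moreover, no source reaches $z$, and $z'$ reaches neither $z$ nor any sink.

For $1\le j\le M$ define a flow $g_j$ as follows in every source gadget. Saturate all edges leaving $U_j$. The vertex $\alpha_j$ receives $h\rho$. It sends $(h-1)\rho$ directly to $z$, and $\rho$ to $z$ through $\gamma_{x_j}$. Every other $\alpha_i$ receives $|U_i\cap U_j|\rho\le(h-1)\rho$ and sends it directly to $z$. Finally, for $b=1-x_j$, send $\rho$ along $y_a^b\to\gamma_b\to z$. Let $g'_j$ be the corresponding flow in the sink gadgets, with all directions reversed.

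**LEMMA 6.1.** (i) *For a source $a$, we have $\lambda(S_a,A^-)=\lambda(S_a\cup\{a\},A^-)=\mu_aL$ in $G_L(g_j)$. For a sink $a$, we have $\lambda(A^+,S_a)=\lambda(A^+,S_a\cup\{a\})=\mu_aL$ in $G_L(g'_j)$.*

(ii) *Let $a$ be a source and $a'$ a sink, of adjacent classes $c$ and $d$. If $(j,b,j',b')$ is forbidden for $(c,d)$, then $y_a^b$ does not reach $y_{a'}^{b'}$ in $G_L(g_j+g'_{j'})$.*

*Proof.* Let $a$ be a source. In $G_L(g_j)$, and also in $G_L(g_j+g'_{j'})$, the edges leaving $y_a^b$ go exactly to the vertices $\gamma_b$ in the gadgets of $a$ with $x_j=b$. Such a vertex has residual edges only to $o$ and to $\alpha_j$. The vertex $\alpha_j$ has residual edges only to $U_j$, and no residual edge leaves $U_j$. Hence a path from $y_a^b$ to another terminal outside $U_j$ begins with $y_a^b,\gamma_b,o,u$, where $u$ is a hub of the class of $a$ whose label has bit $b$ in position $j$.

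All flow from $S_a\cup\{a\}$ to $A^-$ therefore crosses the second halves of the stems of $a$, whose total capacity is $\mu_aL$. Conversely, all these halves can be saturated from $S_a$. The flow can then be passed to a sink within each block: to $a_6$ if $a$ lies in layer 1 or 5, and to $a_{2,b}$ if $a=a_{3,b}$. Sinks are symmetric; here $a_4$ and $a_6$ are supplied by $a_5$, and $a_{2,b}$ by $a_{3,b}$. This proves (i).

For (ii), consider a residual path from $y_a^b$ to $y_{a'}^{b'}$. Its first hub $u$ is as described above. By symmetry, its last hub $v$ has class $d$, and the label of $v$ has bit $b'$ in position $j'$. Stems and hub edges carry no flow. So the path leaves $u$ by a hub edge, and after that edge it cannot enter another hub. Thus $u\to v$ is a hub edge, and $(j,b,j',b')$ is not forbidden. ∎

### 6.2. *A Limit Network*

**LEMMA 6.2.** *Suppose that for infinitely many $L$ we are given a mimicking network $H_L$ of $G_L$ with at most $N$ vertices. Then there are a network $H$, whose underlying graph is contained in that of some $H_L$, and flows $\beta_j,\beta'_j$ in $H$ for $1\le j\le M$, with the following properties.*

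(a) *$H$ respects $\Theta$. No source reaches $z$, and $z'$ reaches neither $z$ nor any sink.*

(b) *We have $w_a=\mu_a$ for every principal terminal, and $\lambda[X,Y]=\mu(X)$ for every step.*

(c) *Both ends of an edge used by $\beta_j$ reach $z$. Both ends of an edge used by $\beta'_j$ are reached by $z'$. Every sum $\beta_j+\beta'_{j'}$ is a flow.*

(d) *Lemma 6.1 holds with $H,\beta,\beta',\mu_a$ in place of $G_L,g,g',\mu_aL$.*

*Proof.* Merge parallel edges, and pass to a subsequence in which all $H_L$ have the same underlying graph and the same placement of terminals. Lower every capacity above $C_kL$ to $C_kL$. This does not change $f_{H_L}$, whose values are at most $C_kL$. Now divide all capacities by $L$. Along a further subsequence the capacities converge, and so do the external flows of all $g_j/L$ and $g'_j/L$. Let $H$ be the limit network, and let $\xi_j,\xi'_j$ be the limit external flows.

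A minimum over finitely many cuts is continuous in the capacities, so $f_H=\lim f_{G_L}/L$. This gives (a). From (2) we obtain, for every step,
$$\mu(X)\le\lambda[X,Y]\le\sum_{a\in X}w_a\le\mu(X),$$
with $w_a\le\mu_a$ for each $a$. Every principal terminal lies in the first set of some step, so (b) follows.

The conditions for an external flow to be realizable are preserved in the limit. Choose flows $\beta_j,\beta'_j$ without flow cycles that realize $\xi_j,\xi'_j$. The vector $\xi_j$ is negative only at $z$, so $\beta_j$ is a sum of paths ending at $z$. Similarly, $\beta'_j$ is a sum of paths starting at $z'$. Since $z'$ does not reach $z$, paths of the two kinds share no vertex. This proves (c).

By (1), the cut functions of $H(\beta_j)$, $H(\beta'_j)$, and $H(\beta_j+\beta'_{j'})$ are the limits of the corresponding residual cut functions of $G_L$, divided by $L$. This proves (d). ∎

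We work with this network $H$ in the next three lemmas. By (b), all inequalities in Lemma 3.2 are equalities for every step. Hence:

(e) *For every step $(X,Y)$, each port of $X$ is linked to a port of $Y$, and each port of $Y$ is linked to a port of $X$.*

In particular, every port is linked to a port in the next layer and to one in the previous layer. Any two linked ports are therefore consecutive inner ports of a chain, and Lemma 3.3 gives:

(f) *Every pivot has the class of its port. If two ports are linked, the source pivot reaches the sink pivot.*

### 6.3. *Recovering the Labels*

**LEMMA 6.3.** *The ports $p$ of $H$ can be given labels $x(p)\in\{0,1\}^M$ with the following property. If the pivot of a source port $p$ of class $c$ reaches the pivot of a sink port $p'$ of class $d$, then $x(p')=\pi_{cd}(x(p))$.*

*Proof.* For a port $p$ of a source $a$, let $B_j(p)$ be the set of bits $b$ such that $y_a^b$ reaches the pivot of $p$ in $H(\beta_j)$. For a port $p$ of a sink $a$, let $B_j(p)$ be the set of bits $b$ such that the pivot reaches $y_a^b$ in $H(\beta'_j)$.

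We first show that $B_j(p)\ne\emptyset$. By symmetry, let $p$ be a port of a source $a$, with pivot $v\in D_a\setminus Z_a$. By (a) and (c), $\beta_j$ uses no edge with an end in $D_a$. So these edges are unchanged in $H(\beta_j)$, and no residual edge leaves $D_a$.

By (d), some set $T\supseteq S_a\cup\{a\}$ contains no sink and has capacity $\mu_a$ in $H(\beta_j)$. Every edge leaving $T\cap D_a$ also leaves $T$. Thus $T\cap D_a$ has capacity at most $\mu_a=w_a$ in $H$, and so it is contained in $Z_a$. It follows that $v\notin T$, and a path from $a$ to $v$ leaves $T$ by some edge $e$. Again by (d), $H(\beta_j)$ carries a flow of value $\mu_a$ along paths from $S_a$ to $A^-$. This flow saturates every edge leaving $T$, including $e$. Hence a member of $S_a$ reaches the head of $e$, and therefore $v$, in $H(\beta_j)$.

Now let $p,p'$ be as in the statement, with terminals $a,a'$ and pivots $v,v'$. Since $a$ reaches $a'$, the classes $c$ and $d$ are adjacent. Let $b\in B_j(p)$ and $b'\in B_{j'}(p')$. We have three paths:

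1. from $y_a^b$ to $v$ in $H(\beta_j)$;
2. from $v$ to $v'$ in $H$;
3. from $v'$ to $y_{a'}^{b'}$ in $H(\beta'_{j'})$.

We claim that all three exist in $H(\beta_j+\beta'_{j'})$. Each edge of the first path is an edge of $H$ or the reverse of an edge used by $\beta_j$. By (c) and backward induction along the path, each of its vertices reaches $a'$ or $z$ in $H$. By (a), none of them is reached by $z'$, so $\beta'_{j'}$ does not touch the path. Symmetrically, $\beta_j$ does not touch the third path. The vertices of the second path are reached by $a$ and reach $a'$, so neither flow touches it. This proves the claim. By (d), $(j,b,j',b')$ is not forbidden for $(c,d)$.

The map $\pi_{cd}$ permutes the coordinates and possibly complements one of them. Suppose it moves coordinate $j$ to position $j'$. Then any member of $B_j(p)$ determines every member of $B_{j'}(p')$, and conversely. Both sets are nonempty, so both are singletons. By (e) and (f), every port occurs in such a pair $p,p'$. We may therefore define $x(p)_j$ as the unique member of $B_j(p)$, and the required identity follows. ∎

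We next extend the labels from ports to vertices. Call the pivots of the ports of $a_4$ *roots*. Roots exist, since $w_{a_4}=1$.

**LEMMA 6.4.** *Some vertices of $H$, including all roots, can be labeled by words in $\{0,1\}^M$ so that the following holds. For every root with label $x$ and every bit $b$, there is a walk in the underlying graph from that root to a root with label $\pi_b(x)$, whose vertex labels read $x,\dots,x,\pi_b(x),\dots,\pi_b(x)$.*

*Proof.* Let $v$ lie on a directed walk from the pivot of a source port $p$ to the pivot of a sink port $p'$. This walk extends to one from a source to a sink. By Lemma 3.1(i), $v$ has the class of $p$ or that of $p'$. Give $v$ the label of the port whose class it has.

To see that the label is well defined, let $(p_1,p'_1)$ and $(p_2,p'_2)$ be two choices for $v$. Both source pivots reach both sink pivots, through $v$. If $v$ has a source class, then $p_1$ and $p_2$ both have this class. Applying Lemma 6.3 to $(p_1,p'_1)$ and $(p_2,p'_1)$ gives $x(p_1)=x(p_2)$, since $\pi_{cd}$ is injective. If $v$ has a sink class, then $p'_1$ and $p'_2$ both have this class, and the pairs $(p_1,p'_1)$ and $(p_1,p'_2)$ give $x(p'_1)=x(p'_2)$.

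By (e) and (f), every pivot receives the label of its port. By (f) and Lemma 3.1(i), the pivots of linked ports $p,p'$ are joined by a path whose labels read $x(p),\dots,x(p),x(p'),\dots,x(p')$.

Starting at the port of the given root, use (e) to follow linked ports through the classes $4,5,6,1,(2,b),(3,b),4$. Concatenate the paths between their pivots, ignoring directions. By Lemma 6.3, the label can change only between the classes $1$ and $(2,b)$, where it becomes $\pi_b(x)$. ∎

### 6.4. *A Dense Minor*

**LEMMA 6.5.** *The underlying graph of $H$ has a graph minor of minimum degree at least $2^m-1$.*

*Proof.* For $\chi\in\{0,1\}^m$ define the *code word*
$$\langle\chi\rangle=0\chi_10\chi_2\cdots0\chi_m011 .$$
Its length is $\ell=2m+3$, and $2\ell-1\le M$. Give a labeled vertex the *color* $\chi$ if the rightmost code word occurring as a substring of its label is $\langle\chi\rangle$. If no code word occurs, leave the vertex uncolored. Call a root *good* if its label ends in a code word.

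By choosing $b$ suitably in Lemma 6.4, we can walk from any root to a root whose label is obtained by dropping the first bit and appending either desired bit. In particular, good roots exist.

Start at a good root of color $\chi$, and append the bits of $\langle\chi'\rangle$ one at a time, where $\chi'\ne\chi$. Before the last bit is appended, the label ends in $\langle\chi\rangle$ followed by a proper prefix of $\langle\chi'\rangle$. This prefix is empty or begins with 0, and it does not contain 11. No code word can end inside it, so the color is still $\chi$. After the last bit, the color is $\chi'$. We thus obtain a walk to a good root along which the colors read $\chi,\dots,\chi,\chi',\dots,\chi'$.

For each color, consider the connected components of the subgraph induced by that color, and keep those that contain a good root. These sets are disjoint and connected. The walks just constructed show that each of them is adjacent to a kept component of every other color. Contracting them and deleting all other vertices gives the required minor. ∎

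The main theorem now follows.

**THEOREM 6.1.** *Let $k\ge5$ and $m=\bigl\lfloor\bigl(\binom{k}{\lfloor k/2\rfloor}-5\bigr)/4\bigr\rfloor$. For every $N$ there is a network with $2k+29$ terminals, whose interior is a tree, such that every mimicking network with at most $N$ vertices has a graph minor of minimum degree at least $2^m-1$. The same holds for an undirected network with $2k+31$ terminals.*

*Proof.* Suppose that infinitely many $G_L$ have a mimicking network with at most $N$ vertices and no such minor. Then the network $H$ of Lemma 6.2 has no such minor either, contrary to Lemma 6.5. So $G_L$ has the stated property for all sufficiently large $L$. For the undirected case apply Lemma 2.1 with $\varepsilon=0$. ∎

The tree-width of a graph is at least the minimum degree of any of its minors. Also, a graph of average degree at least $d\ge2$ has a clique minor of order $\Omega(d/\sqrt{\log d})$ [9, 14]. Since $m=\Theta(2^k/\sqrt k)$, we obtain the following, adding an isolated terminal if parity requires it.

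**COROLLARY 6.1.** *For all sufficiently large $q$ and every $N$, there is a $q$-terminal network of tree-width at most $q+1$ such that every mimicking network with at most $N$ vertices has tree-width $2^{\Omega(2^{q/2}/\sqrt q)}$ and a clique minor of order $2^{\Omega(2^{q/2}/\sqrt q)}$. The implied constants are absolute, and the network may be taken to be undirected.*

## 7. CLOSING REMARKS

The algorithms of [1] use two kinds of mimicking networks: minors for outerplanar networks, and unstructured networks of doubly exponential size for bounded tree-width. Our results show that the second kind cannot in general be replaced by the first. Nor can it be replaced by networks of bounded size whose tree-width is, say, singly exponential in that of the input. These are bounds on mimicking networks, and they do not limit algorithms that represent cut values in some other way.

We have not determined whether six terminals and tree-width 7 are the least values for which mimicking minors can be unbounded. In Corollary 6.1, the top exponent is about $q/2$ because the sources and sinks use separate sets $U$ and $U'$. We do not know whether it can be raised to $(1-o(1))q$. Finally, Lemma 6.2 rests on compactness, and an explicit tradeoff between size and tree-width would be of interest.

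## REFERENCES

1. S. R. Arikati, S. Chaudhuri, and C. D. Zaroliagis, All-pairs min-cut in sparse networks, *J. Algorithms* **29** (1998), 82–110.
2. S. Chaudhuri, K. V. Subrahmanyam, F. Wagner, and C. D. Zaroliagis, Computing mimicking networks, *Algorithmica* **26** (2000), 31–49.
3. Y. Chen and Z. Tan, Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs, arXiv:2407.10852, 2024.
4. T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde, Characterizing multiterminal flow networks and computing flows in networks of small treewidth, *J. Comput. Syst. Sci.* **57** (1998), 366–375.
5. S. Hernández-Cuenca, V. E. Hubeny, and M. Rota, The holographic entropy cone from marginal independence, *J. High Energy Phys.* **09** (2022), 190.
6. X.-X. Ju and B. Czech, Not all holographic entropy inequalities are free of area law ultraviolet divergences, arXiv:2611.21726, 2026.
7. N. Karpov, M. Pilipczuk, and A. Zych-Pawlewicz, An exponential lower bound for cut sparsifiers in planar graphs, arXiv:1706.06086, 2017.
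8. A. Khan and P. Raghavendra, On mimicking networks representing minimum terminal cuts, *Inform. Process. Lett.* **114** (2014), 365–371.
9. A. V. Kostochka, Lower bound of the Hadwiger number of graphs by their average degree, *Combinatorica* **4** (1984), 307–316.
10. R. Krauthgamer and R. Mosenzon, Exact flow sparsification requires unbounded size, *in* "Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA'23)," 2023; arXiv:2207.07363.
11. R. Krauthgamer, H. L. Nguyen, and T. Zondiner, Preserving terminal distances using minors, *SIAM J. Discrete Math.* **28** (2014), 127–141.
12. R. Krauthgamer and I. Rika, Mimicking networks and succinct representations of terminal cuts, *in* "Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA'13)," 2013; arXiv:1207.6246.
13. R. Krauthgamer and I. Rika, Refined vertex sparsifiers of planar graphs, arXiv:1702.05951, 2017.
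14. A. Thomason, An extremal function for contractions of graphs, *Math. Proc. Cambridge Philos. Soc.* **95** (1984), 261–265.
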